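\documentclass[twocolumn]{autart}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[round]{natbib}

\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\newcommand{\brho}{\boldsymbol\rho}
\newcommand{\spn}{\operatorname{span}}

\begin{document}

\begin{frontmatter}
\runtitle{Exact Relative Degree of MF-CBFs}

\title{Exact Relative Degree of Mean-Field Control Barrier Functions in Networks of Interacting Populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Designing a higher-order mean-field control barrier function requires the relative degree of the safety functional. Tomaselli and di Bernardo showed that it is at least $d+1$, where $d$ is the graph distance from the actuated population to the constrained one, and obtained equality by assuming that the control coefficient does not vanish. We determine the relative degree without this assumption, for populations on the $n$-torus with smooth convolution interactions, constant diffusion and analytic shear drifts (such as self-propulsion, or no drift), and for every safety functional that is polynomial in the densities. It is given by a finite recursion on subspaces of $\mathbb R^n$, valid for all coupling strengths rather than generic ones. With $P$ populations, one of them fully actuated, it is either at most $n(P-1)+1$ or infinite; in the second case no control affects the functional. For $n,P\ge2$ the bound is attained with $d=1$. Finite swarms above an explicit size have the same relative degree. For general smooth functionals of one population, we give a necessary and sufficient condition for the value $d+1$. In the leader-follower model of those authors, with a nonuniform obstacle density, we prove that the control coefficient is nonzero at every pair of densities.
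\end{abstract}

\end{frontmatter}

\section{Introduction}
In shepherding and related swarm tasks, the agents that need protection are often different from those that can be commanded. Density models describe this situation by coupled transport equations, only some of which contain the control \citep{maffettone2025}. To write a safety filter for such a model, one must know how many times the safety requirement has to be differentiated before the control appears, if it appears at all. This number is the relative degree.

Control barrier functions (CBFs) convert a state constraint into an inequality on the input \citep{ames2017}, and their high-order versions handle relative degrees above one \citep{xiao2022}. Mean-field CBFs (MF-CBFs) were introduced by \citet{fung2025} and extended to diffusing agents by \citet{tomaselli2026a}. \citet{nurbekyan2026} developed the higher-order theory for a single population and found relative degree two for position constraints on double integrators.

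For finite-dimensional networks, the link between relative degree and shortest paths is classical, but it holds only generically \citep{woude1991,daoutidis1992}, because parallel paths can cancel. \citet{gray2021} exhibit such a cancellation, and give sufficient conditions against it and an almost sure result for random weights. \citet{zelazo2026} obtain an exact formula for consensus networks of identical single-input agents, where positive weights exclude cancellation.

The closest work is that of \citet{tomaselli2026b}. They consider abstract interconnected densities, with the constrained population at directed distance $d$ from the actuated one. Their main theorem shows that the control is absent from the first $d$ derivatives of the safety functional and enters the next one affinely. The relative degree is then $d+1$, \emph{provided that} the coefficient of the control does not vanish identically. They give no test for this hypothesis, do not treat the case in which it fails, and also assume it for their own leader-follower model.

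We settle these points for populations on a torus that interact through smooth convolution kernels and have constant diffusion. This class is narrower than their abstract one, but it contains their leader-follower model. Our contributions are the following.

First, for polynomial safety functionals and analytic shear drifts, we compute the relative degree exactly, with no nondegeneracy, genericity or sign condition (Theorem~\ref{thm:exact}). The functional may involve several populations, and several populations may be fully or partly actuated. The formula yields a sharp upper bound on finite relative degrees and identifies the functionals that the control cannot influence. It is a subspace recursion of the kind familiar from geometric control \citep{wonham1985,isidori1995}. That it bounds the relative degree from below is elementary. The substance of the theorem is that no cancellation can delay the control any further.

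Second, in the same setting, we show that the formula is also exact for finite stochastic swarms above an explicit size (Corollary~\ref{cor:finite}).

Third, for any smooth functional of one population, any smooth drifts and one actuated population, we characterize when the relative degree equals $d+1$ (Theorem~\ref{thm:distance}).

Finally, we prove that in the model of \citet{tomaselli2026b} the control coefficient is nonzero at every pair of densities, unless the obstacle density is uniform (Corollary~\ref{cor:lf}). Their hypothesis therefore holds along every trajectory.

\section{Mathematical preliminaries}
\label{sec:prelim}
Let $\Omega=(\mathbb R/2\pi\mathbb Z)^n$. We write $\ii$ for the imaginary unit, $e_1,\dots,e_n$ for the standard basis and $Jf$ for the Jacobian of $f$. The dot product is extended bilinearly to $\mathbb C^n$, and $c\perp W$ means that $c\cdot\xi=0$ for all $\xi\in W$. The letters $k,m,p$ always denote elements of $\mathbb Z^n$. The \emph{frequencies} of $f=\sum_m\hat f(m)e^{\ii m\cdot x}$ are the $m$ with $\hat f(m)\ne0$.

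For a smooth real vector field $f$ and a subspace $W\subset\mathbb R^n$, set
\begin{equation}
\begin{aligned}
f^\sharp W&:=\spn\{Jf(x)^\top\xi: x\in\Omega,\ \xi\in W\}\\
&\phantom{:}=\spn\{m:\hat f(m)\not\perp W\}.
\end{aligned}
\label{eq:sharp}
\end{equation}
The two spans agree because a vector $e$ is orthogonal to either one exactly when $(e\cdot m)\hat f(m)\perp W$ for all $m$.

\emph{Functionals.}
A \emph{state} is a tuple $\brho=(\rho_1,\dots,\rho_P)$ of probability measures on $\Omega$. States form a compact set in the weak topology, and we identify measures with their densities when these exist. A real functional $F$ is \emph{smooth} if it has variations of all orders, and these, with all their spatial derivatives, are jointly continuous in the state and the space variables. The first variation $\partial^f_{\rho_j}F$ is normalized to have zero spatial mean. The directions in which $F$ senses population $j$ form the subspace
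\[
W_j(F):=\spn\{\nabla\partial^f_{\rho_j}F[\brho](x):\brho\text{ a state},\ x\in\Omega\}.
\]
We write $W(F)=(W_j(F))_j$. Sums and inclusions of such tuples are componentwise.

A functional is \emph{polynomial} of degree at most $q$ if it is a finite sum of terms
\[
\int K(x^1,\dots,x^h)\dd\rho_{j_1}(x^1)\cdots\dd\rho_{j_h}(x^h),\qquad h\le q,
\]
with $K$ real and smooth. Kernel overlaps, self- and cross-correlations, and squared maximum mean discrepancies with smooth kernels are of this form. Put
\[
z_{j,k}:=\int_\Omega e^{\ii k\cdot x}\dd\rho_j(x),\qquad z_{j,0}=1 .
\]
Expanding $K$ in a Fourier series writes $F$ as a sum of monomials of bounded degree in the variables $z_{j,k}$, $k\neq0$, with rapidly decreasing coefficients. These coefficients are unique, since any finitely many conjugate pairs $z_{j,\pm k}$ can be varied freely near the uniform state. Polynomial identities therefore hold coefficientwise and extend to signed measures of unit mass. With $\partial_{j,k}:=\partial/\partial z_{j,k}$ and $\partial_{j,0}:=0$,
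\begin{equation}
\begin{aligned}
\partial^f_{\rho_j}F&=\sum_k(\partial_{j,k}F)\,e^{\ii k\cdot x},\\
W_j(F)&=\spn\{k:\partial_{j,k}F\not\equiv0\}.
\end{aligned}
\label{eq:Wfourier}
\end{equation}

\emph{Higher-order barriers.}
Given smooth extended class-$\mathcal K_\infty$ functions $\alpha_\ell$, let $\psi_0=\cH$ and $\psi_{\ell+1}=\dot\psi_\ell+\alpha_\ell(\psi_\ell)$. Then $\psi_r=\cH^{(r)}+\Gamma_r$, where $\Gamma_r$ is a function of $\cH,\dots,\cH^{(r-1)}$. If $\psi_\ell(0)\ge0$ for $\ell<r$ and $\psi_r(t)\ge0$ for all $t$, then $\cH(t)\geq0$ for all $t$; see \citet{xiao2022} and \citet[Lemmas 1 and 2]{nurbekyan2026}.

\section{Mathematical modeling and problem statement}
\label{sec:model}
The populations $i=1,\dots,P$ evolve according to
\begin{equation}
\begin{aligned}
&\partial_t\rho_i+\nabla\cdot\big(\rho_i(v_i+u_i)\big)=\nabla\cdot(D_i\nabla\rho_i),\\
&v_i=b_i+\sum_{j=1}^P g_{ij}*\rho_j .
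\end{aligned}
\label{eq:model}
\end{equation}
The drifts $b_i$ and the kernels $g_{ij}$ are smooth real vector fields, and population masses are absorbed into the kernels. Each $D_i$ is a constant symmetric positive semidefinite matrix. The control field $u_i(t,x)$ takes values in a subspace $E_i\subset\mathbb R^n$, with $E_i=\{0\}$ for an unactuated population. Controls and solutions are taken to be smooth.

The exact formula uses the following condition.

\begin{assum}[Shear drifts]
\label{ass:shear}
Each $b_i$ is real analytic, and $Jb_i(x)Jb_i(y)=0$ for all $x,y\in\Omega$.
\end{assum}

In Fourier terms, $m\cdot\hat b_i(m')=0$ for all nonzero frequencies $m,m'$ of $b_i$. The condition holds for $b_i=0$, and for the self-propulsion field $(\cos x_3,\sin x_3,0)$ of a planar agent with heading $x_3$.

For a smooth functional $F$, with $\phi_i=\partial^f_{\rho_i}F$, integration by parts gives
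\begin{equation}
\begin{aligned}
\dot F&=\cL F+\sum_i\int_\Omega\nabla\phi_i\cdot u_i\dd\rho_i,\\
\cL F&:=\sum_i\int_\Omega\big(\nabla\phi_i\cdot v_i+\nabla\cdot(D_i\nabla\phi_i)\big)\dd\rho_i .
\end{aligned}
\label{eq:lie}
\end{equation}
The operator $\cL$ preserves smoothness, and it raises the degree of a polynomial functional by at most one.

\subsection{Problem statement}
Let $\cH$ be a smooth functional with safe set $\{\cH\ge0\}$, and let $\Pi_i$ be the orthogonal projector onto $E_i$. We use the notion of relative degree of \citet{nurbekyan2026} and \citet{tomaselli2026b}.

\begin{defn}[Relative degree]
The relative degree of $\cH$ is the least $r\ge1$ such that the control coefficient
\[
\Psi_i:=\rho_i\,\Pi_i\nabla\partial^f_{\rho_i}\cL^{r-1}\cH
\]
is nonzero for some $i$ and some state. If there is no such integer, $r=\infty$.
\end{defn}

Since positive densities are dense among states, the condition is equivalent to $W_i(\cL^{r-1}\cH)\not\perp E_i$ for some $i$. The problem is to find $r$ from the data of \eqref{eq:model} and from $W(\cH)$, without computing the functionals $\cL^\ell\cH$.

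\section{Exact relative degree of mean-field safety functionals}
\label{sec:exact}
For a tuple $S=(S_1,\dots,S_P)$ of subspaces of $\mathbb R^n$, define
\begin{equation}
(\Theta S)_i:=S_i+b_i^\sharp S_i+\sum_{j=1}^P\big(g_{ij}^\sharp S_i+g_{ji}^\sharp S_j\big).
\label{eq:theta}
\end{equation}
The term $g_{ji}^\sharp S_j$ passes information from population $j$ to a population $i$ that acts on it. The terms $b_i^\sharp S_i$ and $g_{ij}^\sharp S_i$ bring in further coordinates of the same population, a mechanism that graph distance does not record. We will show that one time derivative acts on the sensed directions exactly as $\Theta$ does.

\subsection{Two rigidity lemmas}
The first lemma says that transport along a single Fourier mode either leaves a function unchanged or distorts it without bound.

\begin{lem}[Bounded transport]
\label{lem:transport}
Let $p\ne0$ and $c\in\mathbb C^n$, and let $\varphi^\theta_t$ be the flow of
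\[
X_\theta(y)=\operatorname{Re}\big(c\,e^{\ii(p\cdot y+\theta)}\big).
\]
Let $\mathcal B$ be a bounded subset of $C^2(\Omega;\mathbb R)$. Suppose that for all $f\in\mathcal B$, $\theta\in\mathbb R$ and $t\ge0$ there is $\tilde f\in\mathcal B$ with
\begin{equation}
c\cdot\nabla(\tilde f\circ\varphi_t^\theta-f)=0 .
\label{eq:transport}
\end{equation}
Then $c\cdot\nabla f=0$ for every $f\in\mathcal B$.
\end{lem}

\begin{pf}
We drop $\theta$ from the notation for the flow.

Suppose first that $p\cdot c=0$. Then $\varphi_t(y)=y+tX_\theta(y)$ and $J\varphi_t=I+tX_{\theta+\pi/2}\,p^\top$, so $J\varphi_t\,c=c$. With $\sigma=c\cdot\nabla f$ and $\tilde\sigma=c\cdot\nabla\tilde f$, condition \eqref{eq:transport} reads $\sigma=\tilde\sigma\circ\varphi_t$. Differentiating, and using $(J\varphi_t)^{-1}=I-tX_{\theta+\pi/2}\,p^\top$, we get
\[
\nabla\tilde\sigma(\varphi_t(y))=\nabla\sigma(y)-t\big(X_{\theta+\pi/2}(y)\cdot\nabla\sigma(y)\big)p .
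\]
The left side is bounded uniformly in $t$, so $X_{\theta+\pi/2}\cdot\nabla\sigma=0$ for every $\theta$. Hence $(c\cdot\nabla)^2f=0$, that is, $(c\cdot k)^2\hat f(k)=0$ for all $k$. This gives $c\cdot\nabla f=0$.

Suppose now that $p\cdot c\ne0$. Dividing $c$ by $p\cdot c$ only shifts $\theta$ and rescales time, so we may assume that $c=\xi+\ii\zeta$ with $p\cdot\xi=1$ and $p\cdot\zeta=0$. Fix $y$ and put $\omega(t)=p\cdot\varphi_t(y)+\theta$. The flow and its variational equation give $\dot\omega=\cos\omega$ and
\[
J\varphi_t\,\zeta=\zeta,\qquad J\varphi_t\,\xi=A(t)\xi+B(t)\zeta,
\]
where $\dot A=-A\sin\omega$, $\dot B=-A\cos\omega$, $A(0)=1$ and $B(0)=0$. The real and imaginary parts of \eqref{eq:transport} are
\[
\begin{aligned}
\xi\cdot\nabla f(y)&=(A\xi+B\zeta)\cdot\nabla\tilde f(\varphi_t(y)),\\
\zeta\cdot\nabla f(y)&=\zeta\cdot\nabla\tilde f(\varphi_t(y)).
\end{aligned}
\]
Choose $\theta$ so that $\omega(0)=\pi/2$. Then $A=e^{-t}$ and $B=0$, and letting $t\to\infty$ shows that $\xi\cdot\nabla f(y)=0$. This holds for every $y$ and every member of $\mathcal B$, including $\tilde f$. For any $\theta$, the two identities therefore reduce to $B(t)\,\zeta\cdot\nabla f(y)=0$. If $\omega(0)=0$, then $B(t)\ne0$ for small $t>0$, so $\zeta\cdot\nabla f(y)=0$. \qed
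\end{pf}

The second lemma excludes first integrals that depend on the amplitudes of a vector field.

\begin{lem}[First integrals]
\label{lem:integrals}
Let $w_0:\Omega\to\mathbb C^n$ be real analytic, with $m\cdot\hat w_0(m')=0$ for all its frequencies $m,m'$. Given $c_l\in\mathbb C^n$ and $m_l\in\mathbb Z^n$, set
\[
w_\tau=w_0+\sum_{l=1}^M\tau_l\,c_l\,e^{\ii m_l\cdot x},\qquad\tau\in\mathbb R^M .
\]
Let $f$ be a polynomial in $\tau$ with coefficients in $C^\infty(\Omega;\mathbb R)$ such that $w_\tau\cdot\nabla f=0$ for all $\tau$. Then all frequencies of $f$ lie in
\[
Z_M=\{k:\ k\cdot w_0\equiv0,\ k\cdot c_1=\dots=k\cdot c_M=0\}.
\]
\end{lem}

\begin{pf}
We argue by induction on $M$. For $M=0$, let $Y$ be the span of the frequencies of $w_0$, and let $f^k$ be the part of $f$ with frequencies in $k+Y$. Multiplication by $w_0$ preserves the cosets of $Y$, and $w_0\perp Y$. Thus
\[
0=w_0\cdot\nabla f^k=\ii(k\cdot w_0)f^k .
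\]
If $k\notin Z_0$, the analytic function $k\cdot w_0$ is nonzero on a dense set, so $f^k=0$.

Let $M\ge1$. The part of $f$ with frequencies in the group $Z_M$ is real and solves the same equation. Subtract it, and suppose that the remainder is nonzero. Write the remainder as $\tau_M^h(f_0+\tau_Mf_1+\cdots)$, with $f_0\not\equiv0$, and let $w'$ be $w_\tau$ without its last term. Comparing powers of $\tau_M$ gives
\[
w'\cdot\nabla f_0=0,\qquad w'\cdot\nabla f_1+e^{\ii m_M\cdot x}c_M\cdot\nabla f_0=0 .
\]
By induction, the frequencies of $f_0$ lie in $Z_{M-1}$. So $f_0$ and $\nabla f_0$ are constant on the cosets of the compact subgroup
\[
T=\{x\in\Omega:e^{\ii k\cdot x}=1\text{ for all }k\in Z_{M-1}\}.
\]
Both $\operatorname{Re}w'$ and $\operatorname{Im}w'$ are tangent to these cosets. Fix $\tau_1,\dots,\tau_{M-1}$ and a coset, and take a point where the real function $f_1$ attains its maximum on that coset. There $w'\cdot\nabla f_1=0$, so $c_M\cdot\nabla f_0=0$ at that point and hence on the whole coset. The frequencies of $f_0$ thus lie in $Z_M$. These were removed, so $f_0\equiv0$, a contradiction. \qed
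\end{pf}

\subsection{Propagation of the sensed directions}

\begin{lem}[Exact propagation]
\label{lem:key}
Under Assumption~\ref{ass:shear}, every polynomial functional $F$ satisfies
\[
W(F)+W(\cL F)=\Theta\,W(F).
\]
The inclusion $\subset$ holds for arbitrary smooth drifts.
\end{lem}

\begin{pf}
By \eqref{eq:lie}, $\cL F=\sum_{j,k}(\cL z_{j,k})\,\partial_{j,k}F$, where
\[
\begin{aligned}
\cL z_{j,k}&=-(k\cdot D_jk)z_{j,k}+\ii\sum_mk\cdot\hat v_j(m)\,z_{j,k+m},\\
\hat v_j(m)&=\hat b_j(m)+\sum_l\hat g_{jl}(m)\,z_{l,-m}.
\end{aligned}
\]
Fix $i$. If $p\notin W_i(F)$, then $\partial_{i,p}F=0$, and differentiation gives
\begin{equation}
\begin{aligned}
-\ii\,\partial_{i,p}\cL F={}&\sum_kk\cdot\hat b_i(p-k)\,\partial_{i,k}F\\
&+\sum_{j,k}z_{j,k-p}\big[k\cdot\hat g_{ij}(p-k)\,\partial_{i,k}F\\
&\qquad\qquad\quad+k\cdot\hat g_{ji}(-p)\,\partial_{j,k}F\big].
\end{aligned}
\end{equation}
\label{pg:master}%
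Call the right side $\Sigma_p$. If $p\notin(\Theta W(F))_i$, then also $p-k\notin(\Theta W(F))_i$ for every $k\in W_i(F)$. By \eqref{eq:sharp} and \eqref{eq:Wfourier}, each term of $\Sigma_p$ then vanishes. This proves $\subset$.

For the converse, let $U=W_i(F)+W_i(\cL F)$, so that
\begin{equation}
\Sigma_p\equiv0\qquad\text{for all }p\notin U .
\label{eq:master}
\end{equation}
By \eqref{eq:sharp}, we must show, for all $j$ and all $p\notin U$, that
\[
\hat g_{ji}(p)\perp W_j(F),\quad\hat g_{ij}(p)\perp W_i(F),\quad\hat b_i(p)\perp W_i(F).
\]

\emph{Step 1: self-interaction.}
Take $k$ with $\partial_{i,k}F\not\equiv0$, so that $0\neq k\in U$. For $p\notin U$ we have $k-p\notin U$, so the variable $z_{i,k-p}$ does not occur in $F$. Its coefficient in \eqref{eq:master} must vanish, which gives
\[
|k\cdot\hat g_{ii}(p-k)|=|k\cdot\hat g_{ii}(p)|\qquad\text{for all }p\notin U .
\]
Iterating along $p-k,\,p-2k,\dots$ and using the decay of Fourier coefficients, we get $k\cdot\hat g_{ii}(p)=0$. Thus $\hat g_{ii}(p)\perp W_i(F)$ for $p\notin U$, and all terms with $j=i$ disappear from the second sum in $\Sigma_p$.

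\emph{Step 2: action of $i$ on the other populations.}
For $j\neq i$ define
\[
Y_j=\{\xi\in\mathbb R^n:\xi\cdot\hat g_{ji}(p)=0\text{ for all }p\notin U\},
\]
and call $z_{j,k}$ \emph{hidden} if $j\neq i$ and $k\notin Y_j$. The claim $\hat g_{ji}(p)\perp W_j(F)$ says that no hidden variable occurs in $F$. Suppose that one does.

Decompose $F=\sum_NF_N$ into parts that are homogeneous of degree $N$ in the variables of population $i$. Each part is real. Let $N$ be the largest index for which $F_N$ contains a hidden variable. Put $G=F_N$ and $G^+=F_{N+1}$; the latter contains none and may be zero. The part of \eqref{eq:master} of degree $N$ is
\begin{equation}
\sum_kk\cdot\hat b_i(p-k)\,\partial_{i,k}G^++\sum_{j\ne i}\sum_kz_{j,k-p}R_{j,k,p}=0,
\label{eq:degreeN}
\end{equation}
where
\[
R_{j,k,p}=k\cdot\hat g_{ij}(p-k)\,\partial_{i,k}G^++k\cdot\hat g_{ji}(-p)\,\partial_{j,k}G .
\]

\emph{Step 2a: $G$ has degree one in the hidden variables.}
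Let $h$ be this degree, and suppose that $h\ge2$. Let $\mathcal M_j$ be the space of smooth real functions with no frequency in $Y_j$. Adding an element of $\mathcal M_j$ to $\rho_j$ changes only hidden variables. There are therefore a smooth state $\brho$ and indices $j_1,\dots,j_h\neq i$ for which the $h$-th differential
\[
\Lambda(\nu_1,\dots,\nu_h)=\mathrm D^hG(\brho)[\nu_1,\dots,\nu_h],\qquad\nu_l\in\mathcal M_{j_l},
\]
is not identically zero. The form $\Lambda$ is integration against a smooth real kernel $K$.

Fix $p\notin U$ and $\theta\in\mathbb R$. For $j\ne i$ put
\[
X_j(y)=\operatorname{Re}\big(\hat g_{ji}(p)e^{\ii(p\cdot y+\theta)}\big),\qquad A_j\nu=-\nabla\cdot(X_j\nu).
\]
Since $X_j\perp Y_j$, the operator $A_j$ maps every smooth real function into $\mathcal M_j$. For the same reason the flow of $X_j$ leaves $e^{\ii k\cdot y}$ unchanged for $k\in Y_j$. Pushing forward by this flow thus preserves $\mathcal M_j$, and it also preserves the $L^1$ norm.

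The derivative of $G$ along these flows is
\[
\begin{aligned}
\mathcal XG&:=\sum_{j\ne i}\mathrm DG(\brho)[A_j\rho_j]\\
&\phantom{:}=\operatorname{Re}\Big(\ii e^{\ii\theta}\sum_{j\ne i}\sum_kz_{j,k+p}\,k\cdot\hat g_{ji}(p)\,\partial_{j,k}G\Big).
\end{aligned}
\]
By \eqref{eq:degreeN} at $-p$, it has degree at most one in the hidden variables. Differentiate it in the directions $\nu_1,\dots,\nu_h$; the result is zero because $h\ge2$. The terms containing $\mathrm D^{h+1}G$ vanish because $A_j\rho_j\in\mathcal M_j$. What remains is
\[
\sum_{l=1}^h\Lambda(\nu_1,\dots,A_{j_l}\nu_l,\dots,\nu_h)=0 .
\]
Hence $\Lambda$ is unchanged when each $\nu_l$ is pushed forward, for the same time $t$, by the flow of $X_{j_l}$.

Let $\mathcal B$ be the set of functions
\[
f(y)=\int K(y,y^2,\dots,y^h)\prod_{l=2}^h\nu_l(y^l)\dd y^l,
\]
with $\nu_l\in\mathcal M_{j_l}$ and $\|\nu_l\|_1\le1$. This set is bounded in $C^2$ and does not depend on $p$ or $\theta$. Given $f$, let $\tilde f\in\mathcal B$ be obtained by pushing forward $\nu_2,\dots,\nu_h$, and let $\varphi_t$ be the flow of $X_{j_1}$. By the invariance of $\Lambda$, the function $\tilde f\circ\varphi_t-f$ is orthogonal to $\mathcal M_{j_1}$, so its frequencies lie in $Y_{j_1}$. Thus \eqref{eq:transport} holds with $c=\hat g_{j_1i}(p)$.

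Lemma~\ref{lem:transport} now gives $\hat g_{j_1i}(p)\cdot\nabla f=0$ for all $f\in\mathcal B$ and all $p\notin U$. So every $f\in\mathcal B$ has its frequencies in $Y_{j_1}$, which means that $\Lambda=0$. This contradiction proves that $h=1$.

\emph{Step 2b: degree one is impossible.}
No $R_{j,k,p}$ contains a hidden variable. Indeed, its second term is zero if $k\in Y_j$, and is free of hidden variables by Step 2a otherwise. Reading off the coefficients of the hidden variables in \eqref{eq:degreeN}, we obtain
\begin{equation}
R_{j,k,p}\equiv0\qquad\text{if }p\notin U\text{ and }p-k\notin Y_j .
\label{eq:Rzero}
\end{equation}
Choose a hidden $z_{j,k}$ and a state at which $\beta:=|\partial_{j,k}G|>0$, and let $\beta^+:=|\partial_{i,k}G^+|$ at that state. The sequences
\[
\lambda(m)=|k\cdot\hat g_{ij}(m)|,\qquad\mu(m)=|k\cdot\hat g_{ji}(m)|
\]
are even, because the kernels are real. Applying \eqref{eq:Rzero} with $p=k\pm m$ gives, for each sign separately,
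\begin{equation}
\beta^+\lambda(m)=\beta\,\mu(m\pm k)\quad\text{if }m\notin Y_j,\ m\pm k\notin U .
\label{eq:shift}
\end{equation}
Since $k\notin Y_j$, there is $p\notin U$ with $\mu(p)>0$, and the line $p+\mathbb Zk$ meets $Y_j$ at most once. Replacing $p$ by $-p$ if necessary, we may assume that $p+lk\notin Y_j$ for all $l\ge1$.

Taking $m=p+k$ and the minus sign in \eqref{eq:shift} shows that $\beta^+>0$. Hence $k\in W_i(F)\subset U$, and the whole line $p+\mathbb Zk$ avoids $U$. Using both signs at $m=p+k,\,p+3k,\dots$ then yields
\[
0<\mu(p)=\mu(p+2k)=\mu(p+4k)=\cdots,
\]
which contradicts the decay of $\hat g_{ji}$. So $F$ contains no hidden variable.

\emph{Step 3: the velocity of population $i$.}
By Steps 1 and 2, identity \eqref{eq:master} reduces to
\[
\sum_kk\cdot\hat v_i(p-k)\,\partial_{i,k}F=0\qquad\text{for all }p\notin U .
\]
Fix $p_0\notin U$ and let $C=(p_0+U)\cap\mathbb Z^n$. The frequencies of $\phi_i=\partial^f_{\rho_i}F$ lie in $U$. The identities with $p\in C$ therefore say that $w\cdot\nabla\phi_i=0$, where
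\[
w=\sum_{m\in C}\hat b_i(m)e^{\ii m\cdot x}+\sum_j\sum_{m\in C}z_{j,-m}\,\hat g_{ij}(m)e^{\ii m\cdot x}.
\]
Since $0\notin C$, Assumption~\ref{ass:shear} shows that the first sum is an admissible $w_0$ for Lemma~\ref{lem:integrals}.

Take $k$ with $\partial_{i,k}F\not\equiv0$, and any $j$. Choose a state, with trigonometric polynomials as densities, at which $z_{j,-p_0}\,\partial_{i,k}F\ne0$. Multiply each of its finitely many nonzero pairs $z_{l,\pm m}$, $m\in C$, by a separate real parameter. This is consistent because $C\cap(-C)=\emptyset$. Then $\phi_i$ is real and polynomial in the parameters, and Lemma~\ref{lem:integrals} applies. When all parameters equal one, $k$ is a frequency of $\phi_i$. Hence $k\cdot\hat b_i(p_0)=0$ and $k\cdot\hat g_{ij}(p_0)=0$. Such $k$ span $W_i(F)$, which completes the proof. \qed
\end{pf}

We can now state the main result.

\begin{thm}[Exact relative degree]
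\label{thm:exact}
Consider \eqref{eq:model} under Assumption~\ref{ass:shear}. Let $\cH$ be a polynomial functional, and define $S^0=W(\cH)$ and $S^{\ell+1}=\Theta S^\ell$. Then the relative degree of $\cH$ is
\begin{equation}
r=1+\min\{\ell\ge0:\ S_i^\ell\not\perp E_i\text{ for some }i\},
\label{eq:formula}
\end{equation}
where $\min\emptyset=\infty$. Moreover:
\begin{enumerate}
\item[(i)] if $r<\infty$, then $r\le1+\sum_i(n-\dim E_i)$;
\item[(ii)] if $r=\infty$, then any two solutions with the same initial state have the same value of $\cH$ at all times, whatever their controls.
\end{enumerate}
\end{thm}

\begin{pf}
The map $\Theta$ distributes over sums of tuples. Applying Lemma~\ref{lem:key} to $\cH,\cL\cH,\dots$ therefore gives, by induction,
\begin{equation}
S^\ell=W(\cH)+W(\cL\cH)+\dots+W(\cL^\ell\cH).
\label{eq:Sell}
\end{equation}
This proves \eqref{eq:formula}.

(i) Suppose that $2\le r<\infty$. Once two consecutive terms of the increasing sequence $S^\ell$ agree, the sequence is constant. Hence $0\ne S^0\subsetneq\dots\subsetneq S^{r-1}$, and the total dimension of $S^{r-2}$ is at least $r-1$. The bound follows from $S_i^{r-2}\subset E_i^\perp$.

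(ii) The sequence stabilizes at a tuple $S$ with $\Theta S=S$ and $S_i\perp E_i$. Let $Q_i$ be the orthogonal projector onto $S_i$, and let $\bar\rho_i$ be the part of $\rho_i$ with frequencies in $S_i$. Since $\Theta S=S$, the frequencies of $Q_ib_i$ lie in $S_i$, and those of $Q_ig_{ij}$ lie in $S_i\cap S_j$. Thus $Q_iv_i$ has its frequencies in $S_i$ and depends only on $\bar{\brho}$.

For $k\in S_i$ we have $k\cdot(v_i+u_i)=k\cdot Q_iv_i$. Comparing Fourier coefficients, $\bar{\brho}$ solves \eqref{eq:model} with drifts $Q_ib_i$, kernels $Q_ig_{ij}$ and no control. Smooth solutions of this system are unique: the difference $\delta$ of two of them satisfies
\[
\frac{\mathrm d}{\mathrm dt}\sum_i\|\delta_i\|_2^2\le C_0\sum_i\|\delta_i\|_2^2
\]
on compact time intervals, by integration by parts. Finally, $\cH(\brho)=\cH(\bar{\brho})$ because $W(\cH)\subset S$. \qed
\end{pf}

By \eqref{eq:formula}, $r$ depends on $\cH$ only through $W(\cH)$. It does not depend on the diffusion matrices, and it is unchanged when the kernels are multiplied by arbitrary nonzero constants of either sign.

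\begin{cor}[Affine safety constraint]
\label{cor:affine}
In the setting of Theorem~\ref{thm:exact}, let $r<\infty$. The barrier condition $\psi_r\ge0$ is the affine inequality
\[
\sum_i\int_\Omega\Psi_i\cdot u_i\ge-\cL^r\cH-\Gamma_r(\cH,\dots,\cL^{r-1}\cH),
\]
and it is feasible on an open dense set of states.
\end{cor}

\begin{pf}
The inequality follows from \eqref{eq:lie}. Let $\bar u_i=\Pi_i\nabla\partial^f_{\rho_i}\cL^{r-1}\cH$. A large multiple of $\bar u$ satisfies it wherever the polynomial functional $\sum_i\int|\bar u_i|^2\dd\rho_i$ is positive. That set is open and nonempty. It is also dense, because the functional has only finitely many zeros on any segment that ends in the set. \qed
\end{pf}

Consider next a swarm with $N_i$ agents in population $i$, empirical measures $\brho^N$ and dynamics
\[
\mathrm dX_{i,l}=\big(v_i[\brho^N](X_{i,l})+u_{i,l}\big)\mathrm dt+\sqrt{2D_i}\,\mathrm dB_{i,l},
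\]
where $u_{i,l}\in E_i$ and the $B_{i,l}$ are independent Brownian motions. Its relative degree is defined in the usual way from the uncontrolled generator. It is the least $r'$ such that $r'-1$ applications of the generator to $\cH(\brho^N)$ give a function with a nonzero derivative in an actuated direction of some agent.

\begin{cor}[Finite swarms]
\label{cor:finite}
In the setting of Theorem~\ref{thm:exact}, let $\cH$ have degree at most $q$. Then $r'\ge r$ for all swarm sizes. If $r<\infty$ and $N_i\ge q+r-1$ for every $i$, then $r'=r$.
\end{cor}

\begin{pf}
By It\^o's formula, the generator acts on polynomial functionals as
\[
\cL_NF=\cL F-\sum_i\frac1{N_i}\sum_{k,m}(k\cdot D_im)\,z_{i,k+m}\,\partial_{i,k}\partial_{i,m}F .
\]
The extra term senses only directions in $W(F)$. So Lemma~\ref{lem:key} and \eqref{eq:Sell} hold with $\cL_N$ in place of $\cL$. Since
\[
\nabla_{X_{i,l}}F(\brho^N)=N_i^{-1}\nabla\partial^f_{\rho_i}F[\brho^N](X_{i,l}),
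\]
we get $r'\ge r$.

Let $G=\cL_N^{r-1}\cH$, and choose $i$, $e\in E_i$ and $x$ such that the functional $\Xi=e\cdot\nabla\partial^f_{\rho_i}G[\,\cdot\,](x)$ is nonzero. Its degree is at most $q+r-2$. If it is constant, we are done. Otherwise $N_i\ge2$, and the substitution $\rho_i=N_i^{-1}\delta_x+(1-N_i^{-1})\rho_i'$ leaves it nonzero, being invertible on signed measures of unit mass.

Finitely supported measures are dense, so $\Xi$ is a nonzero polynomial in the weights of $\rho_i'$ and $\rho_j$, $j\ne i$, on suitable finite supports. A polynomial of degree at most $L$ on a simplex is determined by its values at the points whose barycentric coordinates are multiples of $1/L$ \citep{nicolaides1972}. Apply this to each population in turn, with $L=N_i-1$ or $L=N_j$. We find that $\Xi\ne0$ at some configuration with $X_{i,1}=x$. Hence $r'=r$. \qed
\end{pf}

\subsection{When the graph distance is exact}
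We now allow nonpolynomial functionals and general drifts. Draw an edge $j\to i$ when $j\ne i$ and $g_{ij}$ is not constant. The lower bound in the next theorem is due to \citet{tomaselli2026b}; the characterization of equality replaces their nondegeneracy hypothesis.

\begin{thm}[Criterion for relative degree $d+1$]
\label{thm:distance}
Consider \eqref{eq:model} with arbitrary smooth drifts and with $E_i=\{0\}$ for $i\ne a$. Let $\cH(\rho_s)$ be a smooth functional, and let $d<\infty$ be the directed distance from $a$ to $s$. Then $r\ge d+1$. Equality holds if and only if some shortest path $a=i_d\to\dots\to i_0=s$ satisfies
\begin{equation}
g^\sharp_{i_{d-1}i_d}\cdots g^\sharp_{i_0i_1}W_s(\cH)\not\perp E_a .
\label{eq:path}
\end{equation}
\end{thm}

\begin{pf}
Let $F$ be smooth and independent of $\rho_i$, and write $\phi_j=\partial^f_{\rho_j}F$. By \eqref{eq:lie}, up to a function of the state alone,
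\begin{equation}
\partial^f_{\rho_i}\cL F(x)=\sum_{j\ne i}\int_\Omega\nabla\phi_j(y)\cdot g_{ji}(y-x)\dd\rho_j(y).
\label{eq:newpop}
\end{equation}
For $p\ne0$, its Fourier coefficient at $-p$ is
\[
\sum_{j\ne i}\int_\Omega e^{\ii p\cdot y}\,\hat g_{ji}(p)\cdot\nabla\phi_j\dd\rho_j .
\]
This vanishes at all states if $\hat g_{ji}(p)\perp W_j(F)$ for all $j$.

Conversely, suppose that it vanishes at all states. Then $F$ is unchanged when every $\rho_j$, $j\neq i$, is pushed forward by the time-$t$ flow $\varphi^j_t$ of $\operatorname{Re}(\hat g_{ji}(p)e^{\ii(p\cdot y+\theta)})$. Denote the resulting state by $\brho_t$. Taking the first variation of $F(\brho_t)=F(\brho)$ shows that $\phi_j[\brho_t]\circ\varphi_t^j-\phi_j[\brho]$ is constant in space. The set of all $\phi_j[\brho]$ is bounded in $C^2$ by compactness, so Lemma~\ref{lem:transport} gives $\hat g_{ji}(p)\perp W_j(F)$.

In view of \eqref{eq:sharp}, we have shown that
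\[
W_i(\cL F)=\sum_jg_{ji}^\sharp W_j(F)\qquad\text{whenever }W_i(F)=\{0\}.
\]
By induction on $\ell$, the space $W_i(\cL^\ell\cH)$ is zero if the distance from $i$ to $s$ exceeds $\ell$. If that distance equals $\ell$, it is the sum, over the shortest paths from $i$ to $s$, of the subspaces formed as in \eqref{eq:path}. Take $i=a$ and $\ell\le d$. \qed
\end{pf}

In particular, suppose that $E_a=\mathbb R^n$ and that, along one shortest path, no kernel $g$ has a constant component $\xi\cdot g$ with $\xi\ne0$. Then $r=d+1$ for every nonconstant smooth $\cH(\rho_s)$, whatever the other kernels are.

\section{Safety constraints for leader-follower models}
\label{sec:lf}
A finite relative degree still allows the control coefficient to vanish at particular states. For a class of potential interactions we can say exactly where it does.

\begin{prop}[State-by-state nondegeneracy]
\label{prop:uniform}
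In the setting of Theorem~\ref{thm:distance}, let $E_a=\mathbb R^n$, and suppose that the shortest path $i_d\to\dots\to i_0$ is unique. Assume that $g_{i_\ell i_{\ell+1}}=-\nabla\Phi_\ell$ for $0\le\ell<d$, where $\Phi_\ell$ is real analytic and $\hat\Phi_\ell(m)\ne0$ for all $m\ne0$. Then, at every state with integrable densities,
\[
\rho_a\nabla\partial^f_{\rho_a}\cL^d\cH\ne0\iff\rho_s\nabla\partial^f_{\rho_s}\cH\ne0 .
\]
\end{prop}

\begin{pf}
Let $\chi_\ell=\partial^f_{\rho_{i_\ell}}\cL^\ell\cH$. By uniqueness of the path, only one term of \eqref{eq:newpop} contributes. For $m\ne0$ this gives
\[
\hat\chi_{\ell+1}(-m)=-\hat\Phi_\ell(m)\int_\Omega\nabla e^{\ii m\cdot y}\cdot\nabla\chi_\ell\dd\rho_{i_\ell}.
\]
If $\rho_{i_\ell}\nabla\chi_\ell=0$, then $\chi_{\ell+1}$ is constant. Conversely, if $\chi_{\ell+1}$ is constant, then $\int\nabla f\cdot\nabla\chi_\ell\dd\rho_{i_\ell}=0$ for every trigonometric polynomial $f$, and hence for $f=\chi_\ell$. So $\rho_{i_\ell}\nabla\chi_\ell=0$.

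The function $\chi_{\ell+1}$ is analytic. If it is not constant, its gradient vanishes only on a null set, and $\rho_{i_{\ell+1}}\nabla\chi_{\ell+1}\ne0$. The claim follows by induction on $\ell$. \qed
\end{pf}

Under these conditions, indirect actuation loses its effect on the barrier at exactly the states where direct actuation would.

After rescaling, the model of \citet{tomaselli2026b} is \eqref{eq:model} with $n=2$, no drifts, fully actuated leaders $L$ and diffusing followers $F$. Its only kernel is $g_{FL}=-\nabla\Phi$, where $\Phi$ is a positive multiple of the periodization of
\[
\exp\big(-\sqrt{|x|^2+\eta^2}/L_r\big),\qquad\eta,L_r>0 .
\]
The follower barrier is $\cH_F=\varepsilon_F-\int(K_\sigma*\rho_O)\dd\rho_F$, where $K_\sigma$ is a periodized Gaussian and $\rho_O$ is the obstacle density.

\begin{cor}[Follower constraint]
\label{cor:lf}
In this model, suppose that $\rho_O$ is not uniform. Then $\cH_F$ has relative degree two, and its control coefficient $\Psi_F=\rho_L\nabla\partial^f_{\rho_L}\cL\cH_F$ is nonzero at every pair of integrable densities $(\rho_L,\rho_F)$. For each $R$, the norm $\|\Psi_F\|_1$ is bounded away from zero on $\{\|\rho_L\|_2\le R,\ \|\rho_F\|_2\le R\}$.
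\end{cor}

\begin{pf}
The subordination formula
\[
e^{-\sqrt\varsigma/L_r}=\frac1{2L_r\sqrt\pi}\int_0^\infty\tau^{-3/2}e^{-1/(4L_r^2\tau)-\varsigma\tau}\dd\tau,
\]
with $\varsigma=|x|^2+\eta^2$, shows that $\hat\Phi(m)$ is a fixed positive multiple of
\[
\int_0^\infty\tau^{-5/2}\exp\Big(-\eta^2\tau-\frac{|m|^2+L_r^{-2}}{4\tau}\Big)\dd\tau .
\]
This is positive. It is also $O(e^{-\eta|m|})$, because $\eta^2\tau+|m|^2/(4\tau)\ge\eta|m|$, so $\Phi$ is analytic. Likewise $K_\sigma*\rho_O$ is analytic, and it is nonconstant because $\hat K_\sigma>0$. Hence $\rho_F\nabla\partial^f_{\rho_F}\cH_F\ne0$ for every density $\rho_F$, and Proposition~\ref{prop:uniform} applies. Finally, $\|\Psi_F\|_1$ is weakly continuous and positive on the stated set, which is weakly compact. \qed
\end{pf}

Without input bounds, the follower constraint alone is therefore always feasible. \citet{tomaselli2026b} identify two ways in which the joint leader and follower constraints can be infeasible: a vanishing follower coefficient and antiparallel coefficients. The first never occurs. This is a statement about each state, and it does not establish global existence for the filtered closed loop.

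\section{Examples}
\label{sec:examples}
Drifts and kernels that are not specified below are zero.

\emph{Distance one and maximal relative degree.}
Let $n=2$, with fully actuated leaders, $\cH=\varepsilon-\int\cos x_1\dd\rho_F$ and $g_{FL}=\nabla\cos x_2$. Here $d=1$, but $r=\infty$. Adding the follower self-interaction $g_{FF}=\nabla\cos(x_1+x_2)$ leaves the graph unchanged. It gives $S^1_F=\mathbb R^2$, $S^1_L=\{0\}$ and $S^2_L=\spn\{e_2\}$, so $r=3$.

More generally, let $n,P\ge2$, let population $P$ be fully actuated and the others unactuated, and take $\cH=\varepsilon-\int\cos x_1\dd\rho_1$. List pairs (population, coordinate) in the order
\[
\begin{gathered}
(1,1),\dots,(1,n-1),\\
(j,1),\dots,(j,n)\quad\text{for }j=2,\dots,P-1,\\
(1,n),\ (P,1).
\end{gathered}
\]
Whenever $(j,\beta)$ directly follows $(i,\alpha)$, add $e_\alpha\sin x_\beta$ to $g_{ij}$. Each application of $\Theta$ then adds exactly the next pair in the list. Thus $r=n(P-1)+1$, which is the bound in Theorem~\ref{thm:exact}(i), although $d=1$.

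\emph{Self-propelled populations.}
Let $n=3$ and $b_i=(\cos x_3,\sin x_3,0)$. Only the heading of population $a$ is actuated, so $E_a=\spn\{e_3\}$. Let $\cH$ be a nonconstant polynomial functional of the positions in population $s$. The drift maps any nonzero subspace of $\spn\{e_1,e_2\}$ to $\spn\{e_3\}$.

If each edge carries an alignment kernel $-\kappa_{ij}(x_1,x_2)\sin x_3\,e_3$ with $\kappa_{ij}\not\equiv0$, then $e_3$ crosses one edge per step, and $r=d+2$. If instead each edge carries a steering kernel $\kappa_{ij}(x_1,x_2)\,e_3$ with $\kappa_{ij}$ nonconstant, then each edge costs two steps, and $r=2d+2$. For $d=0$ both values equal two, as for the double integrators of \citet{nurbekyan2026}.

\emph{Role of the hypotheses.}
Some condition on the drifts is needed in Theorem~\ref{thm:exact}. Take $P=1$, $n=3$, $D_1=0$, $E_1=\spn\{e_3\}$ and
\[
b_1=\sin x_3\,(-\sin x_2,\ \sin x_1,\ 0).
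\]
The functional $\cH=\int(\cos x_1+\cos x_2)\dd\rho_1$ satisfies $\cL\cH=0$, so $r=\infty$, whereas \eqref{eq:formula} would give two. For general smooth drifts, \eqref{eq:formula} remains a lower bound by Lemma~\ref{lem:key}.

Some size condition is needed in Corollary~\ref{cor:finite}. Take two planar populations without diffusion, with $g_{12}=g_{21}=e_1\cos x_2$, $E_1=\spn\{e_2\}$, $E_2=\{0\}$ and
\[
\cH=\iint\cos(x_1-y_1)\dd\rho_1(x)\dd\rho_2(y).
\]
Then $r=2$. With one agent in each population, however, the two interaction terms cancel, and $\cH$ is constant under every control.

\section{Conclusion}
For convolution networks on a torus with constant diffusion and analytic shear drifts, the relative degree of a polynomial safety functional is the output of a finite subspace recursion. No nondegeneracy hypothesis is needed, and the same value governs sufficiently large finite swarms. For smooth functionals of one population, a condition on a single shortest path decides whether the graph-distance bound is attained. In the leader-follower model that motivated the question, the control coefficient is nonzero at every pair of densities whenever the obstacle density is nonuniform.

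We have not proved the full formula \eqref{eq:formula} for nonpolynomial functionals, since Lemma~\ref{lem:key} relies on finite degree. Unbounded domains and global existence of the filtered dynamics also remain open.

\end{document}
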